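\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Fixed-Prize Mining: A Natural Barrier to Entry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arnosti and Weinberg showed that Bitcoin's proportional rewards centralize mining in two ways. Miners whose costs exceed a threshold $c^*$ stay out, and a miner whose cost is a fraction $\eps$ below that of an active rival takes at least a fraction $\eps$ of the market. We ask which of these conclusions can be escaped by dividing the same prize differently. We keep their linear costs, allow any anonymous rule for dividing a fixed prize, and let miners use any number of identities.
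\begin{itemize}
\item The threshold $c^*$ applies to every such protocol. Any equilibrium among the miners who would mine Bitcoin is also an equilibrium of the whole market. So a protocol that has an equilibrium in every market cannot guarantee a single participant beyond Bitcoin's.
\item The bound on market share can be beaten, by an amount that we determine. Let one miner have cost advantage $\eps$ over a large number of identical rivals. In every protocol, and every equilibrium in which the rivals use a common strategy, she receives at least about $\eps^2/4$ of the rewards and holds $\Omega(\eps^4)$ of the mining power. For small $\eps$, a protocol tuned to these costs holds her to $\eps^2/4+O(\eps^3)$ of the rewards and $O(\eps^4)$ of the power in all equilibria, pure or mixed.
\end{itemize}
\end{abstract}

\section{Introduction}\label{sec:intro}

Arnosti and Weinberg \cite{AW18} explain the concentration of Bitcoin mining with a simple contest. Miner $i$ buys computing power at unit cost $c_i$, and a prize of value $1$ is shared in proportion to power. The equilibrium is governed by the number $c^*$ that solves
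\begin{equation}\label{eq:cstar}
\sum_i \max(1-c_i/c^*,0)=1.
\end{equation}
Miner $i$ participates exactly when $c_i<c^*$, and her market share is then $1-c_i/c^*$. Modest differences in cost therefore leave few miners in the market, and make some of them large.

Equation~\eqref{eq:cstar} comes from differentiating the proportional rule, so one would expect a different rule to give a different threshold. The obvious way to help small miners is to make rewards concave in power. As \cite{AW18} point out, a large miner can defeat this by posing as many small ones. But a designer has many other options. She can reserve seats, run several contests at once, or let miners send messages that affect how the prize is divided. This paper asks how much of the natural oligopoly is due to proportional rewards, and how much follows merely from a fixed prize and free identities. The answer is different for participation and for market share.
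\begin{itemize}
\item Theorem~\ref{thm:threshold} shows that under any anonymous fixed-prize protocol, once the miners with costs below $c^*$ are in equilibrium, no other miner can profitably enter.
\item Theorems~\ref{thm:lower} and~\ref{thm:upper} consider a miner with a small cost advantage $\eps$ over many identical rivals. Bitcoin gives her a share $\eps$ of both rewards and power. A protocol tuned to the costs can guarantee about $\eps^2/4$ of the rewards and $O(\eps^4)$ of the power. No protocol with an equilibrium that is symmetric among the rivals can guarantee a smaller order for either.
\end{itemize}

\subsection{What is a Mining Protocol?}

We retain three features of Bitcoin. First, the total reward is fixed. Second, the protocol sees public keys, which we call \emph{identities}, and treats them symmetrically. Third, it cannot tell who owns an identity, and a miner can create as many as she likes.

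Everything else is up to the designer. The protocol may observe the exact power behind each identity, read messages attached to it, and divide the prize by an arbitrary function of this information. It may even be designed with knowledge of the miners' costs. We do not require that using several identities be unprofitable. It is simply one of the available strategies.

\subsection{Overview of Results}

Section~\ref{sec:participation} studies participation. Suppose that an entrant could earn $R$ using power $t$. Any of the $k$ incumbents could run the same operation under a new identity. She declines only because part of $R$ would come out of her own revenue. But these parts add up to at most $R$, because the prize is fixed. Summing over the incumbents gives $(k-1)R\le t\sum_{i\le k} c_i$, which says exactly that $R\le c^*t$.

We complement this in two ways. Among rules that pay according to block counts and never reward splitting, every rule other than Bitcoin's has a strictly lower entry threshold in markets with enough participants (Theorem~\ref{thm:strict}). This gives a new characterization of proportional rewards. Also, although a protocol can have additional equilibria with more participants, none of them has cost above $2c^*$, provided that new identities never help existing ones (Proposition~\ref{prop:two}). The factor $2$ is tight.

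Section~\ref{sec:share} studies market share. Our lower bounds come from deviations in which a miner imitates many of her rivals at once. The matching protocol pays the efficient miner a small bounty that shrinks as total mining power grows, so that she prefers not to mine. The difficulty is that the protocol cannot recognize her. We must arrange that she collects the bounty in every equilibrium, although anyone may apply for it.

\section{Related Work}

We first discuss the design of mining rewards, and then the economics of entry.

\subsection{Cryptocurrencies}

The closest result is that of Li, Wang and Cartlidge \cite{LWC26}. They study a two-parameter family of contests, in which winning probabilities are proportional to a power of the bids and losers pay a fraction of their bids. Among the Sybil-proof members of this family, they show that the proportional all-pay contest minimizes the Herfindahl index of pure equilibria, and is the only one with no uniform bound on the number of participants. We keep investments sunk, so their partial refunds are outside our model, but we allow every anonymous division of the prize. In this class the proportional rule is optimal for guaranteed participation, market by market. It is no longer optimal for concentration.

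Kiffer and Rajaraman \cite{KR21} attract more participants than Bitcoin by letting the total reward fall as total power rises. Theorem~\ref{thm:threshold} and Remark~\ref{rem:shrink} show that a reward that can shrink is necessary for such a guarantee. Our protocol in Section~\ref{sec:share} borrows their idea of tying a payment to total power, but always pays out the full prize.

Chen, Papadimitriou and Roughgarden \cite{CPR19} and Leshno and Strack \cite{LS20} characterize proportional rewards by axioms that rule out gains from both splitting and merging. Corollary~\ref{cor:unique} replaces the axiom on merging by a requirement on equilibrium participation, and its proof uses an induction from \cite{CPR19}. Kwon et al.\ \cite{KLKSK19} give limits on decentralization in a model where miners reinvest their rewards over time. Mazorra and Della Penna \cite{MD23} formulate general games with false identities, of which ours is an instance. Pan et al.\ \cite{PMSM24} characterize the second-price auction using Sybil-proofness and incentive compatibility.

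\subsection{Market Participation}

The proportional contest is due to Tullock \cite{T80}. Its participation threshold goes back to Hillman and Riley \cite{HR89}, and we use the formulation of \cite{AW18}.

The idea that incumbents can forestall entry by doing what an entrant would do is classical. Gilbert and Newbery \cite{GN82} apply it to patents, and Schwartz and Thompson \cite{ST86} apply it to firms that can create independent divisions. Lemma~\ref{lem:entry} is an argument of this kind. Our contribution there is to observe that with a fixed prize and unequal costs, summing the incumbents' incentive constraints yields exactly the threshold of the proportional contest, whatever the rules of the game.

\section{Participation with a Fixed Prize}\label{sec:participation}

An \emph{identity} consists of a positive amount of power and a message, taken from a set chosen by the designer. A \emph{protocol} maps each nonempty finite list of identities to nonnegative rewards, one for each identity, that sum to $1$. We require that this map be measurable, and that permuting the identities permute the rewards. If no identity is submitted, nothing is paid.

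A \emph{market} consists of $n\ge2$ miners with commonly known costs $0<c_1\le\dots\le c_n$. Each miner submits a finite, possibly empty, list of identities. She collects their rewards and pays $c_i$ times their total power. An \emph{equilibrium} is a Nash equilibrium, pure or mixed. We write $x_i$ and $q_i$ for miner $i$'s expected reward and expected power. We call $x_i$ her \emph{market share} and $q_i/\sum_jq_j$ her \emph{power share}. She \emph{participates} if $q_i>0$. Since she can stay out, $c_iq_i\le x_i$ in any equilibrium.

By \emph{Bitcoin} we mean the protocol that pays in proportion to power. Lemma 1 and Theorem 1 of \cite{AW18} state that \eqref{eq:cstar} has a unique solution $c^*$, that $c^*>c_2$, and that Bitcoin has a unique pure equilibrium profile of investments, with $x_i=\max(1-c_i/c^*,0)$.\footnote{Mixing adds nothing. In any equilibrium a miner's rivals invest with positive probability, since otherwise she has no best response. Her utility is then strictly concave in her total power.} Let $k\ge2$ be the number of miners with $c_i<c^*$. Rearranging \eqref{eq:cstar} gives
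\begin{equation}\label{eq:avg}
c^*=\frac{1}{k-1}\sum_{i\le k}c_i.
\end{equation}

\begin{theorem}\label{thm:threshold}
Fix any protocol and any market. Every equilibrium of the game among miners $1,\dots,k$ is an equilibrium of the whole market, with miners $k+1,\dots,n$ submitting nothing.
\end{theorem}

Our definition admits protocols with no equilibrium at all. Setting these aside gives the following.

\begin{corollary}\label{cor:subset}
If a protocol has an equilibrium in every market, then in every market it has an equilibrium whose participants would all participate in Bitcoin. In that equilibrium, some miner has power share at least $1/k$.
\end{corollary}

\begin{example}
Let $c_i=i/(i+1)$ and let $n$ be large. Bitcoin has seven participants in this market \cite{AW18}, and a shrinking prize raises this number to twenty-five \cite{KR21}. No fixed-prize protocol as in Corollary~\ref{cor:subset} can guarantee eight.
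\end{example}

We next show that, within a natural class, Bitcoin is the only protocol that always meets this bound. In a \emph{counting protocol}, $M$ blocks are assigned independently to identities, with probabilities proportional to power. The prize is divided among the identities that found a block, by a symmetric function of their block counts. An identity's reward is its expected payment. The protocol is \emph{Sybil-proof} if, in every list of counts, replacing any set of counts by their sum does not lower the total paid for them. Paying $1/M$ per block gives Bitcoin.

\begin{theorem}\label{thm:strict}
Fix a Sybil-proof counting protocol that does not always pay $1/M$ per block, and suppose $k\ge M$. Let $\sigma$ be an equilibrium among miners $1,\dots,k$ in which all of them participate. Then there is $\hat c\in[c_k,c^*)$ such that $\sigma$ remains an equilibrium after adding any number of miners who have costs at least $\hat c$ and submit nothing.
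\end{theorem}

\begin{corollary}\label{cor:unique}
Among Sybil-proof counting protocols that have an equilibrium in every market, Bitcoin is the only one under which every equilibrium of every market has at least $k$ participants.
\end{corollary}
\begin{proof}
Bitcoin has this property. Take any other such protocol, and an equilibrium among $M$ miners with equal costs, so that $k=M$. If some miner does not participate, we are done. Otherwise, add one miner with cost $c\in(\hat c,c^*)$. By Theorem~\ref{thm:strict}, there is an equilibrium without her. But $\sum_i\max(1-c_i/c,0)<1$ in the enlarged market, so that market has $k=M+1$.
\end{proof}

Theorem~\ref{thm:threshold} leaves open whether other equilibria include less efficient miners. Call a protocol \emph{monotone} if adding an identity never raises the reward of an existing one. Both models in \cite{AW18}, with and without economies of scale, are monotone.

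\begin{proposition}\label{prop:two}
In every equilibrium of a monotone protocol, every participant has cost at most $2c^*$.
\end{proposition}

The next example shows that the factor $2$ cannot be improved. In particular, Corollary~\ref{cor:subset} does not extend to all equilibria.

\begin{example}\label{ex:lanes}
Each identity names one of $n$ lanes, and qualifies if its power is at least $1/n$. The prize is divided equally among the lanes that contain a qualified identity, and equally among the qualified identities within each lane. (If none qualifies, all identities share equally.) This protocol is monotone. If all $n$ costs lie in $[1/2,1]$, it is an equilibrium for each miner to put power $1/n$ in a lane of her own (Appendix~\ref{app:lanes}). Taking $n\ge4$, $c_1=\dots=c_{n-1}=1/2$ and $c_n=1$ gives $c_n/c^*=2(n-2)/(n-1)$, which tends to $2$.
\end{example}

\subsection{Proofs of Theorem~\ref{thm:threshold} and Proposition~\ref{prop:two}}

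Both results follow from one inequality.

\begin{lemma}\label{lem:entry}
Fix an equilibrium, and suppose that an outsider adds a nonempty list $e$ of identities with total power $t$. Let $R$ be the expected reward of $e$, and let $\Delta_i$ be the resulting decrease in miner $i$'s expected reward. If $S$ is a set of miners such that $\Delta_j\ge0$ for all $j\notin S$, then
\[(|S|-1)R\le t\sum_{i\in S}c_i.\]
\end{lemma}
\begin{proof}
Miner $i$ can follow her equilibrium strategy and submit $e$ in addition. The protocol then sees the same identities as when the outsider submits $e$. This deviation is not profitable, so
\begin{equation}\label{eq:ic}
R-\Delta_i\le c_it.
\end{equation}
The miners together receive at most $1$ before $e$ is added, and exactly $1-R$ afterwards. Hence $\sum_{i\in S}\Delta_i\le\sum_i\Delta_i\le R$. Now sum \eqref{eq:ic} over $i\in S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
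Apply Lemma~\ref{lem:entry} to the game among miners $1,\dots,k$, with $S$ consisting of all of them. By \eqref{eq:avg}, any list of power $t$ earns at most $c^*t$. It costs a miner $j>k$ at least this much, so she is best responding by staying out. The incentives of the first $k$ miners are unchanged.
\end{proof}

\begin{remark}\label{rem:shrink}
The fixed prize was used only to obtain $\sum_i\Delta_i\le R$. So Theorem~\ref{thm:threshold} also holds for a variable (bounded) prize, provided that adding identities never lowers it.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Monotonicity gives $\Delta_i\ge0$ for all $i$. So Lemma~\ref{lem:entry} applies to any equilibrium of the whole market with $S=\{1,\dots,k\}$, and any added list of power $t$ earns at most $c^*t$.

Let $j$ participate, and let the outsider play an independent copy of $j$'s strategy. The copy earns at most $c^*q_j$ in expectation. On the other hand, no other miner's reward rises, so $j$ and the copy together earn at least $x_j$. By symmetry they earn equal amounts. Therefore $c^*q_j\ge x_j/2\ge c_jq_j/2$.
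\end{proof}

\subsection{Proof of Theorem~\ref{thm:strict}}

We show that an incumbent can do strictly better than running the entrant's operation separately. The first step adapts the induction of \cite{CPR19}.

\begin{lemma}\label{lem:merge}
If a Sybil-proof counting protocol does not always pay $1/M$ per block, then there is a list of counts $(1,m_1,\dots,m_\ell)$ in which merging the first two counts raises their total payment by some $\gamma>0$.
\end{lemma}
\begin{proof}
Otherwise, no such merger changes the total payment for the two counts. We show by downward induction on the length of a list that each count $m$ is paid $m/M$. For the list of $M$ ones, this holds by symmetry. In a shorter list, a count $m\ge2$ is paid the same as the pair $(1,m-1)$ would be in its place, which is $m/M$ by induction. The counts equal to $1$ share the remainder equally, and so receive $1/M$ each.
\end{proof}

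\begin{proof}[Proof of Theorem~\ref{thm:strict}]
By Sybil-proofness, it suffices to consider an entrant with a single identity, of power $t$. We may assume $t\le1/c_1$, since a larger investment costs her more than the prize. Define $R$ and $\Delta_i$ as in Lemma~\ref{lem:entry}.

Let miner $1$ deviate by buying $t$ additional units and putting all of her power into one identity. Compare this with the deviation behind \eqref{eq:ic}, coupling the draws so that the merged identity finds exactly the blocks found by its parts. By Sybil-proofness, merging never lowers her payment. It raises her payment by $\gamma$ when the added power finds one block and the largest identity of miner $i$ finds $m_i$ blocks for each $i\le\ell$. Note that $\ell\le M-1\le k$.

Let $P$ be the realized total power under $\sigma$. Let $\mu$ be the minimum, over the $k$ miners, of the power of the miner's largest identity, with $\mu=0$ if some miner submits nothing. Given the miners' actions, the event above has probability at least $t\mu^{M-1}/(P+t)^M$. So merging gains at least $\delta t$ in expectation, where
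\[\delta=\gamma\,\E\left[\frac{\mu^{M-1}}{(P+1/c_1)^M}\right].\]
All $k$ miners participate and they randomize independently, so $\delta>0$. For miner $1$, inequality \eqref{eq:ic} thus improves to $R-\Delta_1+\delta t\le c_1t$. Summing as before gives $R\le(c^*-\frac{\delta}{k-1})t$. Take $\hat c=\max(c_k,c^*-\frac{\delta}{k-1})$.
\end{proof}

\section{Market Share with a Fixed Prize}\label{sec:share}

We now turn to a market in which everyone participates in Bitcoin, so that Theorem~\ref{thm:threshold} imposes no restriction. There is one \emph{leader}, miner $0$, with cost $\rho=1-\eps$ for some $\eps\in(0,1)$. There are also $n$ \emph{followers}, each with cost $1$. Here $c^*=1+\rho/n$, and Bitcoin gives the leader a market share and a power share above $\eps$ for every $n$. Call an equilibrium \emph{symmetric} if all followers use the same, possibly mixed, strategy.

\begin{theorem}\label{thm:lower}
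In every symmetric equilibrium of every protocol,
\[x_0\ge\Big(\frac{\eps}{2-\eps}\Big)^2-\frac2n
\qquad\text{and}\qquad
\frac{q_0}{\sum_jq_j}\ge\frac14\Big(\frac{\eps}{2-\eps}\Big)^4-\frac3n.\]
\end{theorem}

\begin{theorem}\label{thm:upper}
For every sufficiently small $\eps>0$ there is a protocol, depending on $\eps$ but not on $n$, with the following properties for all sufficiently large $n$. It has a pure symmetric equilibrium. In every equilibrium, pure or mixed and symmetric or not,
\[x_0\le\frac{\eps^2}{4}+13\eps^3
\qquad\text{and}\qquad
\frac{q_0}{\sum_jq_j}\le101\eps^4,\]
and each follower has market share and power share at most $50/n$.
\end{theorem}

\begin{remark}
Together, the theorems identify the best guarantee available from a protocol that has a symmetric equilibrium, as $n\to\infty$ and then $\eps\to0$. It is $(\frac14+o(1))\eps^2$ for market share and $\Theta(\eps^4)$ for power share. Symmetry cannot be dropped from Theorem~\ref{thm:lower}: for $\eps\le1/2$, Example~\ref{ex:lanes} gives an asymmetric equilibrium with equal shares.
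\end{remark}

Theorem~\ref{thm:upper} is attained by the following \emph{bounty protocol}, with parameters
\begin{equation}\label{eq:param}
T=1+\frac\eps2+12\eps^2,\qquad \kappa=100\eps^4,\qquad\tau=\frac\eps4.
\end{equation}
An identity is a \emph{claim} if it carries the message ``claim'' and has power at least $\kappa$. Every other identity is a \emph{worker}, and a worker is \emph{large} if its power is at least $\tau$. We refer to the power of workers as \emph{work}, and write $W$ for total work.
\begin{itemize}
\item If $W>0$, there is exactly one claim, and there is no large worker, then the claim receives the bounty
\[Z(W)=\min\big(\eps,\max(1-W/T,0)\big)^2.\]
The workers share the rest of the prize in proportion to power.
\item In all other cases with $W>0$, the workers share the whole prize in proportion to power.
\item If $W=0$, the claims share the prize equally.
\end{itemize}

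The bounty falls as work rises, which discourages its holder from mining. A follower could cancel it with a second claim, but this costs $\kappa$ and gains him less. Finally, a leader who makes no claim works enough to cancel the bounty for free, using a large worker. This is what prevents a follower from holding it.

\begin{example}\label{ex:twenty}
Let $\eps=0.2$ and let $n$ be large, so that Bitcoin gives the leader $20\%$ of the rewards and power. The bounds in Theorem~\ref{thm:lower} are about $1.2\%$ and $0.004\%$. In place of \eqref{eq:param}, take $T=9/8$, $\kappa=10^{-4}$ and $\tau=0.05$. These satisfy the conditions of Lemma~\ref{lem:exist} below, which gives a symmetric equilibrium in which the leader has about $1.6\%$ of the rewards and $0.01\%$ of the power. We make no claim about other equilibria at this value of $\eps$.
\end{example}

\subsection{Proof of Theorem~\ref{thm:lower}}

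We consider deviations in which a miner submits several independent draws from equilibrium strategies. Draws from the same strategy have the same expected reward, whoever submits them. If all of the deviator's draws are empty, she instead submits one identity of arbitrarily small power. This wins the whole prize whenever every miner's draws are empty. So in bounding her reward from below, we may compute as though the prize were always paid to the draws.

Define $d$ by $\sum_{i\ge1}q_i=1-d$. Followers cover their costs, so $x_0\le d\le1$. For $t\ge0$ let $m=\lfloor tn\rfloor$. Then $m$ draws from the followers' strategy have expected power at most $t(1-d)$, and $\frac{m}{n+m}\ge\frac{t}{1+t}-\frac1n$.

First, let the leader replace her strategy by $m$ such draws. She owns $m$ of $n+m$ identically distributed draws, so
\[x_0\ge x_0-\rho q_0\ge\frac{t}{1+t}-\frac1n-\rho t(1-x_0).\]
Taking $t=\eps/(2\rho)$ gives $(1-\frac\eps2)x_0\ge\frac{\eps^2}{2(2-\eps)}-\frac1n$, which implies the first bound.

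Next, take $t=d/2$, so that $m\le n-1$. Let a follower replace his strategy by one draw from the leader's strategy and $m$ draws from the followers' strategy. He owns half of the draws of the first kind, and a fraction $\frac{m}{n-1+m}\le\frac12$ of those of the second kind. However the protocol divides the prize between the two kinds, he earns at least $\frac{m}{n+m}$. His equilibrium utility is at most $1/n$, so
\[\frac1n\ge\frac{t}{1+t}-\frac1n-t(1-d)-q_0\ge td-t^2-\frac1n-q_0.\]
Thus $q_0\ge d^2/4-2/n$. If $\sum_jq_j\le1$, the leader's power share is at least $q_0$. Otherwise it equals $1-(1-d)/\sum_jq_j\ge d$. In both cases it is at least $d^2/4-2/n$. The first bound gives $d^2\ge x_0^2\ge(\frac{\eps}{2-\eps})^4-\frac4n$, and the second bound follows. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Call the reward per unit of work the \emph{wage}. When the conditions for the bounty fail, the wage is $1/W$. When they hold, it is
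\[
w(W)=\frac{1-Z(W)}{W}=
\begin{cases}
(1-\eps^2)/W & W\le\rho T,\\
2/T-W/T^2 & \rho T\le W\le T,\\
1/W & W\ge T.
\end{cases}
\]
This function is continuous and strictly decreasing, and it is differentiable at $T$. Define
\[z=(T-1)^2,\qquad Q=1-z=2T-T^2.\]
Provided that $\rho T<Q$, we have $w(Q)=1$ and $Z(Q)=z$.

We begin with the leader's problem when the followers supply a known amount of work $\Phi>0$, with no claims and no large workers. Call her action \emph{eligible} if it has exactly one claim and no large worker. She can supply any amount of work eligibly, by using many small workers. An ineligible action with work $y$ gives her at most
\[H(y)=\frac{y}{\Phi+y}-\rho y.\]
An eligible action with work $y$ and a claim of power $\kappa$ gives her
\[L(y)=1-\Phi w(\Phi+y)-\rho y-\rho\kappa=H(y)+\frac{\Phi}{\Phi+y}Z(\Phi+y)-\rho\kappa.\]
For $\Phi\le1$, the function $H$ is maximized where $\Phi+y=\sqrt{\Phi/\rho}$, with value $(1-\sqrt{\rho\Phi})^2$. Also,
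\begin{equation}\label{eq:slope}
L'(y)\le\Phi/T^2-\rho\qquad\text{whenever }\Phi+y>\rho T.
\end{equation}

\begin{lemma}\label{lem:exist}
Suppose that $T>1$, $\kappa$ and $\tau$ satisfy
\[\rho T<Q<\rho T^2,\qquad z<\tau,\qquad(1-\sqrt Q)^2<\kappa,\qquad(1-\sqrt{\rho Q})^2<z-\rho\kappa.\]
Then for large $n$ it is an equilibrium for the leader to submit only a claim of power $\kappa$, and for each follower to submit one worker of power $Q/(n+1)$.
\end{lemma}
\begin{proof}
The leader faces $\Phi=Qn/(n+1)$, which tends to $Q$. For large $n$, \eqref{eq:slope} shows that $L$ is decreasing, and the last hypothesis gives $L(0)>\max H$. So she is best responding.

A follower faces work $V=Q(n-1)/(n+1)$, which exceeds $\rho T$ for large $n$. If he supplies work $t$ without cancelling the bounty, his utility is $tw(V+t)-t$. This is continuously differentiable, and concave on each side of $V+t=T$, so it is concave. Its derivative at $t=Q/(n+1)$ is $2/T-Q/T^2-1=0$. So this choice is optimal among such actions, and gives nonnegative utility. If he makes a claim, his utility is at most $(1-\sqrt V)^2-\kappa$, which is negative for large $n$. If he uses a large worker, the wage is at most $1/(V+\tau)$, which is below $1$ for large $n$.
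\end{proof}

From now on the parameters are those in \eqref{eq:param}, $\eps$ is sufficiently small, and $n$ is sufficiently large given $\eps$. Expanding in $\eps$ gives $1-\eps<\rho T<Q<1<\rho T^2$, as well as $z<\tau$ and $(1-\sqrt Q)^2\le z^2<\kappa$.

\begin{lemma}\label{lem:leader}
If $\Phi\in[1-4\eps,1]$, then $\max L>\max H$, and every maximizer $y$ of $L$ satisfies $\Phi+y\le\max(\Phi,\rho T)$.
\end{lemma}
\begin{proof}
At the maximizer of $H$ we have $\Phi+y\le\rho^{-1/2}\le T-11\eps^2$ and $\Phi/(\Phi+y)=\sqrt{\rho\Phi}\ge1-4\eps$. At this point, therefore,
\[L(y)-H(y)\ge(1-4\eps)\,121\eps^4/T^2-100\eps^4>0.\]
The second statement follows from \eqref{eq:slope}, because $\Phi\le1<\rho T^2$.
\end{proof}

Taking $\Phi=Q$ in Lemma~\ref{lem:leader} verifies the last hypothesis of Lemma~\ref{lem:exist}. So a pure symmetric equilibrium exists.

Now fix an arbitrary equilibrium. Almost every action played in it is a best response. Let $F$ be the followers' total work, and note that $\E F\le1$. Let $\omega$ be the realized wage, with $\omega=\infty$ if $W=0$. We first show that nobody supplies much work.

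\begin{lemma}\label{lem:crude}
We have $\E\omega\le1+1/n$ and $\E[1/W]\le1+2\eps^2$. Almost surely, each follower's work is at most $7\eps^2$ and the leader's is at most $3\eps$. Moreover, $\E F\ge1-4\eps$ and $\Pr(F\le0.9)\le\eps^5$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:entry} with $S$ the set of all miners, an added worker of power $t$ earns an expected wage of at most $1+\rho/n$. Letting $t\to0$, Fatou's lemma gives $\E\omega\le1+1/n$. In particular $W>0$ almost surely. Write $b=\eps^2$. The bounty is at most $b$, so $\omega\ge(1-b)/W$, and hence $\E[1/W]\le1+2b$.

Fix a miner with cost $c\in\{\rho,1\}$, and suppose that the essential supremum $\bar t$ of her work is positive. Let $V$ be the work of the other miners, and define $A(t)=\E[1/(V+t)]$ for $t>0$. Then
\begin{equation}\label{eq:top}
A(\bar t)\le\E[1/W]\le1+2b.
\end{equation}
Take a best response with work $t>0$. Its workers earn at most $tA(t)$. If she halves the power of each of them, they earn at least $(1-b)\frac t2A(\frac t2)$, and her claims earn no less than before. This change is not profitable, so
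\[(1-b)A(t/2)\le2A(t)-c.\]
By Jensen's inequality, $A(t/2)-A(t)\ge\frac t2\E[(V+t)^{-2}]\ge\frac t2A(t)^2$. Combining these and letting $t$ tend to $\bar t$ through best responses gives
\[(1-b)\frac{\bar t}{2}A(\bar t)^2\le(1+b)A(\bar t)-c.\]
The left side is positive, so $A(\bar t)\ge c/(1+b)$. Using this on the left and \eqref{eq:top} on the right,
\[\bar t\le\frac{2(1+b)^2}{(1-b)c^2}\,(1-c+3b+2b^2).\]
This is at most $7\eps^2$ when $c=1$, and at most $3\eps$ when $c=\rho$.

By Jensen's inequality again, $\E W\ge1/(1+2b)$, so $\E F\ge1-4\eps$. Finally, $F$ is a sum of independent variables in $[0,7\eps^2]$. The Chernoff bound gives $\Pr(F\le0.9)\le e^{-\Omega(1/\eps^2)}\le\eps^5$, uniformly in $n$.
\end{proof}

The next lemma is the reason for the rule about large workers.

\begin{lemma}\label{lem:noclaim}
Almost surely, no follower submits a claim or a large worker.
\end{lemma}
\begin{proof}
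Large workers are ruled out by Lemma~\ref{lem:crude}, because $7\eps^2<\tau$.

We next show that followers' claims earn nothing. Let $\Pi(y)=\E[y/(F+y)]-\rho y$, with $\Pi(0)=0$. This function is concave. By Jensen's inequality and Lemma~\ref{lem:crude},
\[\Pi'(\tau)=\E\Big[\frac1{F+\tau}\Big]-\E\Big[\frac{\tau}{(F+\tau)^2}\Big]-\rho
\ge(1-\tau)-\Big(\frac{\tau}{0.81}+\frac{\eps^5}{\tau}\Big)-\rho\ge\eps-3\tau>0.\]
Hence $\Pi(y)<\Pi(\tau)$ for all $y<\tau$.

Consider a best response of the leader that has no claim and has work $y$. It gives her at most $\Pi(y)$. A single worker of any power $y'\ge\tau$ gives her exactly $\Pi(y')$. So $y\ge\tau$, and her utility equals $\Pi(y)$. A positive bounty would lower her wage, so the bounty paid under this action is zero almost surely. If instead the leader makes a claim, no follower can hold the only one. Since $W>0$ almost surely, followers' claims almost surely earn nothing.

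It remains to rule out a follower who claims only in order to raise the wage. Define $V$, $A$ and $\bar t\le7\eps^2$ for this follower as in the previous proof. His profit from work $t\in(0,\bar t]$ is at most
\begin{align*}
t(A(t)-1)&=t(A(\bar t)-1)+\E\Big[\frac{t(\bar t-t)}{(V+t)(V+\bar t)}\Big]\\
&\le14\eps^4+\E\Big[\frac{\bar t^{\,2}}{(V+\bar t)^2}\Big]
\le14\eps^4+\frac{49\eps^4}{0.81}+\eps^5<\kappa.
\end{align*}
Here we used \eqref{eq:top}, and then Lemma~\ref{lem:crude} with $V+\bar t\ge F$. His profit from zero work is zero. So almost every action of his that includes a claim has negative utility, and he must claim with probability zero.
\end{proof}

With claims by followers excluded, the halving argument gives a much stronger bound.

\begin{lemma}\label{lem:small}
Almost surely, each follower's work is at most $48/n$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:noclaim}, the wage is $g(W)$, where $g=w$ if the leader's action is eligible and $g(W)=1/W$ otherwise. Both functions are decreasing, with slope at most $-1/16$ on $(0,4]$.

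Fix a follower with $\bar t>0$, and let $G(t)=\E[g(V+t)]$. Then $G(\bar t)\le\E\omega\le1+1/n$. He does not gain by halving work $t$ that he uses in equilibrium, so $G(t/2)-G(t)\le G(t)-1$. By continuity this also holds at $\bar t$. Markov's inequality gives $F\le3$ with probability at least $2/3$, and in that event $V+\bar t\le4$. Therefore
\[\frac23\cdot\frac1{16}\cdot\frac{\bar t}{2}\le G(\bar t/2)-G(\bar t)\le\frac1n.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Existence was shown above. By Lemmas~\ref{lem:crude}--\ref{lem:small}, each follower has power at most $48/n$ and expected reward at most $(48/n)\E\omega$, while total expected power is at least $1-4\eps$. This gives the bounds for followers.

For the leader, take any sequence of equilibria with $n\to\infty$, and pass to a subsequence along which $\E F$ tends to some $\Phi\in[1-4\eps,1]$. By Lemma~\ref{lem:small}, the variance of $F$ is at most $48/n$, so $F\to\Phi$ in probability.

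The leader's reward is bounded, and for each type of action (eligible or not) it is uniformly continuous in $(F,y)\in[\frac12,2]\times[0,2]$. Work above $2$ costs her more than the prize. So, uniformly in $y\in[0,2]$, an eligible action with a claim of power $\kappa$ gives her $L(y)+o(1)$, and an ineligible action gives her at most $H(y)+o(1)$. By Lemma~\ref{lem:leader}, all of her best responses are eventually eligible. Their claims have power exactly $\kappa$, since any more is wasted, and their work is within $o(1)$ of a maximizer of $L$.

By Lemma~\ref{lem:leader} again, the wage is then at least $w(\max(\Phi,\rho T))-o(1)$ with probability $1-o(1)$. Since $\E\omega\le1+1/n$, we obtain
\[w(\max(\Phi,\rho T))\le1=w(Q).\]
As $w$ is strictly decreasing and $\rho T<Q$, this forces $\Phi\ge Q$. The only maximizer of $L$ is therefore $y=0$. It follows that
\[x_0\to Z(\Phi)\le z<\frac{\eps^2}{4}+13\eps^3
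\qquad\text{and}\qquad
\frac{q_0}{\sum_jq_j}\to\frac{\kappa}{\Phi+\kappa}\le\frac\kappa Q<101\eps^4.\]
Every sequence of equilibria with $n\to\infty$ has such a subsequence, so both bounds hold in all equilibria once $n$ is large.
\end{proof}

\section{Conclusions and Discussion}\label{sec:conclusions}

The two parts of the natural oligopoly have different sources. The entry threshold $c^*$ follows from a fixed prize, free identities and linear costs. A designer who wants a protocol that always has an equilibrium, and that guarantees more participants than Bitcoin, must give up one of these or change the costs themselves. This supports the emphasis in \cite{AW18} on reducing cost asymmetries, and explains why the protocol of \cite{KR21} needs to withhold part of its reward.

The linear bound on market share depends on the reward rule. Against a symmetric field of rivals, an efficient miner can always secure a rent of about $\eps^2/4$ by imitating them. Bitcoin delivers her rent through a large mining operation with a thin margin. The bounty protocol pays it directly, and needs her to hold only enough power to make a competing claim unattractive. Her share of power is then much smaller than her share of rewards, which matters if the concern is control of the ledger.

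The bounty protocol is meant to show that Theorem~\ref{thm:lower} is tight, and is not a practical proposal. It uses exact measurements of power and precise knowledge of costs, and its guarantee requires a single leader, a small cost advantage and many followers. It also creates work-free rents whose effects in a repeated game we have not studied. We do not know whether one protocol, designed without knowledge of costs, can achieve a comparable guarantee. Nor do we know the best guarantee when several miners have different advantages.

\appendix

\section{Proof of Example~\ref{ex:lanes}}\label{app:lanes}

Consider a miner with cost $c\in[1/2,1]$. Her utility in the proposed profile is $(1-c)/n\ge0$. The other $n-1$ lanes are occupied, so unqualified identities earn nothing, and each qualified identity costs her at least $c/n\ge1/(2n)$.

Suppose that she keeps a qualified identity in her own lane. Then each lane is worth $1/n$. Further identities in her own lane add nothing, and each identity in another lane adds at most $1/(2n)$. So she cannot gain.

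Suppose instead that she abandons her lane. Then each remaining lane is worth $1/(n-1)$. Her first identity in a lane earns $\frac1{2(n-1)}$, and each later one adds at most $\frac1{6(n-1)}\le\frac cn$. Her utility is therefore at most $\max\big(0,\frac12-\frac{c(n-1)}{n}\big)$. This does not exceed $(1-c)/n$, because
\[\frac{1-c}{n}-\Big(\frac12-\frac{c(n-1)}{n}\Big)=\frac{(n-2)(c-1/2)}{n}\ge0.\]

\end{document}
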